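\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\ind}{\mathbf1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Bandits at Every Switching Cost,\\ Budget and Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
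\begin{document}
\maketitle

\begin{abstract}
We study how the regret of adversarial bandits depends on the price of a switch. With $K$ arms, $T$ rounds, oblivious losses in $[0,1]$ and any switching cost $\lambda\ge0$, the minimax regret is shown to be
\[
 \Theta\!\left(\min\left\{T,\ \sqrt{KT}+
 \frac{(\lambda K)^{1/3}T^{2/3}}{\log^{2/3}\bigl(2+\min\{\lambda^2,1/\lambda\}\,T/K\bigr)}\right\}\right).
\]
Gan recently proved the case $\lambda=1$. Under a hard budget of $S$ switches, $K\le S\le T$, the rate is $T\sqrt{K/S}/\log(2+\min\{T/S,S/K\})$, which closes the gap left by Altschuler and Talwar. In both problems, replacing $K$ by $K\log(1/\delta)$ gives the optimal bound at confidence $1-\delta$. We also determine the minimax policy regret against adversaries with bounded memory. All constants are universal. The learner runs Gan's comparisons and detours in separate blocks, which makes its expected loss exactly computable. The lower bound replaces the fine scales of the multiscale random walk by independent noise.
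\end{abstract}

\section{Introduction}
A bandit learner can compare two arms only by switching between them. The price of a switch varies widely: retuning a radio may take a small part of a round, while replacing a deployed model may take many rounds. Sometimes the number of switches is capped outright, and a system that runs only once needs a guarantee for that run. We determine the optimal regret in each of these situations.

Let $T\ge1$ and $K\ge2$. A table $\ell\in[0,1]^{T\times K}$ is fixed before play. In round $t$, a randomized learner $\mathcal A$ picks $A_t\in[K]$ and sees only $\ell_{t,A_t}$. Its realized regret and switch count are
\[
 \Reg_T=\sum_{t=1}^T\ell_{t,A_t}-\min_i\sum_{t=1}^T\ell_{t,i},
 \qquad M_T=\sum_{t=2}^T\ind_{\{A_t\ne A_{t-1}\}}.
\]
For a cost $\lambda\ge0$ and a real budget $S\in[1,T]$, the minimax values are
\[
 \mathcal V_{T,K}(\lambda)=\inf_{\mathcal A}\sup_\ell\E[\Reg_T+\lambda M_T],
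 \qquad
 \mathcal R_{T,K}(S)=\inf_{\mathcal A:\,M_T\le S}\sup_\ell\E[\Reg_T],
\]
where the constraint $M_T\le S$ must hold on every run. Define $\mathcal V^\delta_{T,K}$ and $\mathcal R^\delta_{T,K}$ by replacing $\E[X]$ with the quantile $\inf\{x:\Pp(X>x)\le\delta\}$. The learner knows all parameters. The symbols $\asymp$ and $\gtrsim$ hide universal positive constants only.

Blocking gives $\mathcal R_{T,K}(S)=O(T\sqrt{K/S})$. Altschuler and Talwar~\cite{at}, building on Dekel, Ding, Koren and Peres~\cite{ddkp}, proved a lower bound smaller by a factor $\log^{3/2}T$. Gan~\cite{gan} found the exact order of expected regret at unit cost, $\mathcal V_{T,K}(1)\asymp\min\{T,K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)\}$. We find the order of all four values throughout their range.

\begin{theorem}[Costs]\label{thm:cost}
For all $T\ge1$, $K\ge2$, $\lambda\ge0$ and $0<\delta\le1/4$, we have $\mathcal V_{T,K}(\lambda)\asymp G_{T,K}(\lambda)$ and $\mathcal V^\delta_{T,K}(\lambda)\asymp G_{T,K\log(1/\delta)}(\lambda)$, where
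\[
 G_{T,k}(\lambda)=\min\left\{T,\ \sqrt{kT}+
 \frac{(\lambda k)^{1/3}T^{2/3}}{\log^{2/3}\bigl(2+\min\{\lambda^2,1/\lambda\}\,T/k\bigr)}\right\}.
\]
\end{theorem}

\begin{theorem}[Budgets]\label{thm:budget}
For all $1\le S\le T$, $K\ge2$ and $0<\delta\le1/4$, we have $\mathcal R_{T,K}(S)\asymp F_{T,K}(S)$ and $\mathcal R^\delta_{T,K}(S)\asymp F_{T,K\log(1/\delta)}(S)$, where
\[
 F_{T,k}(S)=\min\left\{T,\ \frac{T\sqrt{k/S}}{\log\bigl(2+\min\{T/S,S/k\}\bigr)}\right\}.
\]
\end{theorem}

The rate survives when losses react arbitrarily to recent actions. An adversary with memory $w$ fixes functions $f_t:[K]^{w+1}\to[0,1]$. The learner pays and sees $f_t(A_{t-w},\ldots,A_t)$, with $A_t=A_1$ for $t\le0$. Its \emph{policy regret}~\cite{adt} is its total loss minus $\min_i\sum_tf_t(i,\ldots,i)$.

\begin{theorem}[Memory]\label{thm:memory}
For all $T\ge1$, $K\ge2$ and integers $w\ge1$, the minimax expected policy regret is $\asymp G_{T,K}(w)$. For $0<\delta\le1/4$, its minimax quantile is $\asymp G_{T,K\log(1/\delta)}(w)$.
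\end{theorem}

\paragraph{Beyond unit costs.}
Two pieces of this picture follow routinely from~\cite{gan}. Merging $\lceil\lambda\rceil$ rounds into one gives the expected upper bound for $\lambda\ge1$, and likewise for budgets up to order $G_{T,K}(1)$. Retuning the lower bound there gives expected lower bounds with $\log(2+T/K)$ in place of our logarithms. Our results go further in three ways, which we illustrate for fixed $K$.

First, blocking can be beaten when switches are cheap. For $S=T^a$ with $2/3<a<1$, the upper bound falls from $T/\sqrt S$ to $T/(\sqrt S\log T)$. For $\lambda=T^{-a}$ with $0<a<1/2$, it falls by a factor $\log^{2/3}T$.

Second, $\log T$ is not the right logarithm in general. For $2\le S\le\sqrt T$, the regret per round has order $1/(\sqrt S\log S)$ however long the horizon is. The earlier multiscale lower bounds, divided by $T$, vanish as $T\to\infty$ with $S$ fixed.

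Third, the theorems are stronger even at unit cost. The rate $(T/\log T)^{2/3}$ holds with high probability, with optimal dependence on $\delta$, and against every adversary with memory one.

Section~\ref{sec:upper} proves the upper bound for budgets and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:costs} deduces Theorems~\ref{thm:cost} and~\ref{thm:memory}. We do not optimize constants.

\section{Related work}

\paragraph{Costs, budgets and memory.}
Arora, Dekel and Tewari~\cite{adt} used blocking to obtain policy regret of order $T^{2/3}$. Cesa-Bianchi, Dekel and Shamir~\cite{cds} matched this exponent with drifting losses, and the multiscale walk of~\cite{ddkp} did so with bounded losses. Hard budgets were treated in~\cite{at}. Algorithms that also adapt to stochastic losses appear in~\cite{rsc,aakl}.

Our closest predecessor is Gan~\cite{gan}. From that paper we take the weighted comparison around a random switch, the loss-triggered detour that cancels its covariance terms, the use of a flatter sampling law with compensating playing times, and the restarting of the walk. Earlier, Cesa-Bianchi et al.~\cite{graphs} paid for the variance of an estimator by steering play, in the setting of feedback graphs. Their lower bound also adds noise to the loss differences of the multiscale walk, in order to limit side observations. Our noise has a different job, which is to shorten the walk.

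\paragraph{Tsallis updates and high probability.}
Our outer update is the forecaster of Audibert and Bubeck~\cite{ab}, in the form used by Zimmert and Seldin~\cite{zs}. Biasing loss estimates to obtain tail bounds is standard~\cite{acfs,ab,neu}. Our bias rests on the inequality $u-u^2\le\log(1+u)$ used in~\cite{cms}. Gerchinovitz and Lattimore~\cite{gl} proved the quantile lower bound $\sqrt{KT\log(1/\delta)}$ for free switching; see~\cite{bcc} for a recent account of that case. We claim no novelty at the endpoint $S=T$. Our change of measure follows~\cite{gl} and the convexity argument of~\cite{gms}.

\section{The upper bound}\label{sec:upper}
For the rest of the paper, $k=K\log(1/\delta)\ge2$. For statements about expectations we take $\delta=1/4$. This is harmless, since multiplying $k$ by $\log4$ changes $F$ and $G$ by bounded factors.

\subsection{Key ideas}

\paragraph{Removing the error per block.}
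The analysis in~\cite{gan} loses a constant in every block, from rounding playing times and from cutting detours short. That is affordable when a switch costs one, but not when it costs much less. We let a coin decide whether a block estimates losses or makes a detour, so the two never interfere. An estimating block probes one arm on a window of fixed length, and the law of the other arm is adjusted to restore the desired marginal exactly. With weights $1/r$ at distance $r$ from the switch, the autocorrelation of the weights is itself a tail distribution. We use it as the law of the detour length.

\paragraph{Two limits on the number of scales.}
We divide a block into $B$ cells of equal length. The comparison then gains a factor of order $\log B$. A block has about $T/S$ rounds, which is one limit on $B$. To reach regret $\gamma$ per round, the detour probability must be scaled by about $\gamma B$, so $B$ also cannot exceed order $1/\gamma$. These limits produce the two terms of $\min\{T/S,S/k\}$.

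\paragraph{Detours also pay for concentration.}
Sampling one arm per block causes fluctuations of order $T/\sqrt S$, which exceeds our target when $K$ is small. Their variance is controlled by the same covariance sum as the variance of the estimator. The detours therefore cancel both inside one exponential moment.

\subsection{The algorithm}
The parameters are integers $Q,m\ge1$ and a real $\gamma$. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
 h=\sum_{r=1}^m\frac1r,\qquad \theta=2(m+1),\qquad B=\theta(m+1),\qquad
 0<\gamma\le\frac1{64B},\\
 \alpha=64\gamma B,\qquad \beta=\frac{\gamma h^2}{32K},\qquad \eta=\beta\sqrt K.
\end{gathered}
\end{equation}
Cauchy--Schwarz gives $h^2\le2m\le\theta$. Hence $\gamma h^2\le1$, and also $\alpha\le1$.

\paragraph{Blocks and cells.}
There are $Q$ blocks of $B$ cells, and the learner holds one arm throughout a cell. Within a block, let $x_{t,i}\in[0,1]$ be the average loss of arm $i$ on cell $t\in\{0,\ldots,B-1\}$. Read cell indices modulo $B$, and let $\|u\|$ be the distance from $u$ to the nearest multiple of $B$. Define
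\begin{equation}\label{eq:comparison}
 \widehat D_{ij}(u)=\frac1h\sum_{r=1}^m\frac{x_{u+r,i}-x_{u-r,j}}r,
 \qquad
 H_u=\sum_{r=1}^{m-u}\frac1{r(r+u)}\quad(u\ge0).
\end{equation}
The sequence $H_u$ is nonincreasing, vanishes for $u\ge m$, and has $H_0<2$ and $H_1<1$. So there is a random variable $R\in\{0,\ldots,m-1\}$ with $\Pp(R\ge u)=H_u$ for all $u\ge1$.

\paragraph{Sampling and update.}
For $y\in\mathbb R^K$, let $\Psi(y)$ be the maximum of $\ip yq+2\sum_i\sqrt{q_i}$ over probability vectors $q$, and let $q(y)$ be the maximizer. For a probability vector $p$, put
\begin{equation}\label{eq:laws}
 a_i=\tfrac12\min\{1/K,\theta p_i\},\qquad
 \nu=a+\Bigl(1-\sum_ia_i\Bigr)p,\qquad
 \rho=\frac{\theta p-\nu}{\theta-1}.
\end{equation}
Lemma~\ref{lem:laws} shows that $\nu$ and $\rho$ are probability vectors. Write $e_i$ for the $i$th coordinate vector.

\begin{algorithm}[H]
\caption{Probes and detours in separate blocks}\label{alg}
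\begin{algorithmic}[1]
\State $y\gets0$
\For{each block $b=1,\ldots,Q$}
 \State $q\gets q(y)$ and $p\gets(1-\gamma)q+\gamma\mathbf1/K$; compute $\nu,\rho$ from~\eqref{eq:laws}
 \State Draw $U$ uniformly from $\{0,\ldots,B-1\}$ and toss a fair coin
 \If{heads} \Comment{probe block}
  \State Draw $I\sim\rho$ and $I'\sim\nu$ independently
  \State Play $I'$ on cells $U,\ldots,U+m$ (modulo $B$) and $I$ on all other cells
  \State $g\gets2\widehat D_{I'I}(U)\,e_{I'}/\nu_{I'}$
 \Else \Comment{detour block}
  \State Draw $I\sim p$, $I'\sim p$ and $R$ independently; play $I$ on cells $0,\ldots,U$
  \State With probability $\alpha x_{U,I}$, mark all cells $t$ with $U<t<B$ and $\|t-U\|\le R$
  \State Play $I'$ on marked cells and $I$ on the other remaining cells
  \State $g\gets0$
 \EndIf
 \State $\widetilde g_i\gets g_i-\beta g_i^2$ for each $i$, and $y\gets y-\eta\widetilde g$
\EndFor
\end{algorithmic}
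\end{algorithm}

A probe block contains at most two switches. In a detour block, the marked cells form an interval that starts at $U+1$ and possibly another that ends at $B-1$, giving at most three switches. Counting block boundaries, every run makes at most $4Q$ switches.

\subsection{Estimates within a block}
Let $\E_b$ denote expectation given the history before block $b$. We omit the index $b$ when one block is under discussion. Put
\begin{gather*}
 D_i=\frac1B\sum_tx_{t,i},\qquad
 v_{ij}=\E_U\widehat D_{ij}(U)^2,\qquad
 V=\sum_{i,j}p_ip_jv_{ij},\\
 \Gamma=\frac1B\sum_{0\le s<t<B}H_{\|t-s\|}\Cov_{i\sim p}(x_{s,i},x_{t,i}).
\end{gather*}

\begin{lemma}[Sampling laws]\label{lem:laws}
Both $\nu$ and $\rho$ are probability vectors. For each $i$, we have $q_i\le2p_i$, $\rho_i\le2p_i$, $\nu_i\ge p_i/2$ and
\begin{equation}\label{eq:ratio}
 \frac{1+Kp_i}{\nu_i}\le2K+\frac2{\theta p_i}\le\frac1{8\beta}.
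\end{equation}
\end{lemma}

\begin{proof}
Both vectors sum to one. Since $\sum_ia_i\le1/2$ and $\theta\ge4$, we have $a_i+p_i/2\le\nu_i\le\theta p_i$. Thus $0\le\rho_i\le\theta p_i/(\theta-1)\le2p_i$. The bound on $q_i$ follows from $\gamma\le1/2$.

If $\theta p_i\ge1/K$, then $\nu_i\ge(1+Kp_i)/(2K)$. Otherwise $1/\nu_i\le2/(\theta p_i)$ and $Kp_i/\nu_i\le2K$. This gives the first inequality in~\eqref{eq:ratio}. Since $p_i\ge\gamma/K$, the middle expression times $\beta$ is at most $\gamma h^2/16+h^2/(16\theta)\le1/8$.
\end{proof}

\begin{lemma}[Harmonic comparison]\label{lem:comparison}
We have $|\widehat D_{ij}|\le1$, $\E_U\widehat D_{ij}(U)=D_i-D_j$ and
\begin{equation}\label{eq:V}
 h^2V\le40+8\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because the weights $1/(hr)$ sum to one and each $U\pm r$ is uniform. With $d_t=x_{t,i}-x_{t,j}$, write
\begin{equation}\label{eq:split}
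 h\widehat D_{ij}(U)=\sum_{r=1}^m\frac{x_{U+r,j}-x_{U-r,j}}r+\sum_{r=1}^m\frac{d_{U+r}}r.
\end{equation}

\emph{First sum.} This is a cyclic convolution of $(x_{t,j}-1/2)_t$. Its Fourier multiplier at frequency $\varphi$ has modulus $2|\sum_{r\le m}\sin(r\varphi)/r|$. The multiplier vanishes at zero, and by symmetry we may take $0<\varphi\le\pi$. The terms with $r\le1/\varphi$ contribute at most $1$ to the sine sum. Any sum of $\sin(r\varphi)$ over consecutive $r$ has modulus at most $1/\sin(\varphi/2)\le\pi/\varphi$. By summation by parts, the terms with $r>1/\varphi$ therefore contribute at most $\pi$. Since $|x_{t,j}-1/2|\le1/2$, Parseval's identity bounds the mean square of the first sum by $(1+\pi)^2<18$.

\emph{Second sum.} Expand the square and group the pairs $r,r'$ by their difference. As $m<B/2$, the mean square is
\[
 \frac1B\sum_{s,t}H_{\|t-s\|}d_sd_t\le2+\frac2B\sum_{s<t}H_{\|t-s\|}d_sd_t.
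\]
Applying $(u+v)^2\le2u^2+2v^2$ to~\eqref{eq:split} gives $h^2v_{ij}\le40+(4/B)\sum_{s<t}H_{\|t-s\|}d_sd_t$. For independent $i,j\sim p$, the mean of $d_sd_t$ is $2\Cov_{i\sim p}(x_{s,i},x_{t,i})$. This proves~\eqref{eq:V}.
\end{proof}

\subsection{Loss of a block}
Let $L$ be the learner's loss averaged over the cells of the block.

\begin{lemma}[Block loss]\label{lem:loss}
We have $\E_bL=\ip pD-32\gamma\Gamma$ and $\E_b(L-\ip pD)^2\le2V+8/\theta^2$.
\end{lemma}

\begin{proof}
\emph{Mean.} In a probe block, a given cell uses $I'$ with probability $(m+1)/B=1/\theta$. Its arm thus has law $\nu/\theta+(1-1/\theta)\rho=p$, and the mean loss is $\ip pD$. In a detour block, the mean loss is
\[
 \ip pD+\frac\alpha{B^2}\sum_{s<t}H_{\|t-s\|}\,
 \E_{I,I'\sim p}\bigl[x_{s,I}(x_{t,I'}-x_{t,I})\bigr]
 =\ip pD-\frac\alpha B\Gamma,
\]
because the inner expectation equals $-\Cov_{i\sim p}(x_{s,i},x_{t,i})$. Average the two cases and use $\alpha=64\gamma B$.

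\emph{Second moment.} At most $2(m+1)$ cells use $I'$, so $|L-D_I|\le2/\theta$. The law of $I$ is $(\rho+p)/2\le2p$. Hence
\[
 \E_b(D_I-\ip pD)^2\le2\Var_{i\sim p}(D_i)=\sum_{i,j}p_ip_j(D_i-D_j)^2\le V,
\]
where the last step uses Lemma~\ref{lem:comparison} and Jensen's inequality. Combining the two estimates finishes the proof.
\end{proof}

\subsection{Bounds for the biased updates}
In each block, define
\[
 \mu=\E_bg,\qquad Y=\beta\sum_iq_i(1+Kp_i)g_i^2.
\]

\begin{lemma}[Update moments]\label{lem:moments}
For each $i$, we have $\mu_i=D_i-\ip\rho D$ and $\beta(1+Kp_i)|g_i|\le1/4$. Moreover,
\[
 |\ip qg|\le8,\qquad \E_b\ip qg^2\le32V,\qquad
 0\le Y\le2,\qquad \E_bY\le\frac{\gamma h^2V}2+\frac\gamma4.
\]
\end{lemma}

\begin{proof}
Arm $i$ is probed with probability $\nu_i/2$. Lemma~\ref{lem:comparison} then gives the formula for $\mu_i$, together with
\[
 |g_i|\le\frac2{\nu_i},\qquad \E_bg_i^2=\frac2{\nu_i}\sum_j\rho_jv_{ij}.
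\]
By Lemma~\ref{lem:laws}, $\beta(1+Kp_i)|g_i|\le1/4$ and $q_i|g_i|\le8$. At most one coordinate of $g$ is nonzero. So $|\ip qg|\le8$, $Y\le2$ and
\[
 \E_b\ip qg^2=\sum_iq_i^2\,\E_bg_i^2\le\sum_i4p_i^2\cdot\frac4{p_i}\sum_j2p_jv_{ij}=32V.
\]
Finally, \eqref{eq:ratio} and $v_{ij}\le1$ yield
\[
 \E_bY\le4\beta\sum_ip_i\Bigl(2K+\frac2{\theta p_i}\Bigr)\sum_j\rho_jv_{ij}
 \le16\beta KV+\frac{8\beta K}\theta.
\]
Substitute $\beta K=\gamma h^2/32$ and use $h^2\le\theta$.
\end{proof}

The next proof applies the usual Tsallis potential argument~\cite{zs}, as presented in~\cite[Lemma~7]{gan}, to the biased vectors $\widetilde g_b$.

\begin{lemma}[Potential bound]\label{lem:potential}
On every run and for every arm $j$,
\[
 \sum_b\ip{q_b}{g_b}\le\sum_b\widetilde g_{b,j}+\frac2\beta+3\sum_bY_b.
\]
\end{lemma}

\begin{proof}
Fix a block and put $u_i=\eta\sqrt{q_i}\,\widetilde g_i$. Lemma~\ref{lem:moments} gives $|\widetilde g_i|\le\frac54|g_i|$. Also $\sqrt{Kq_i}\le\sqrt{2Kp_i}\le(1+Kp_i)/\sqrt2$. Consequently
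\[
 |u_i|\le\frac5{16\sqrt2}<\frac14,\qquad
 \frac43\sum_i\sqrt{q_i}\,u_i^2\le\frac43\cdot\frac{25}{16\sqrt2}\,\eta Y\le2\eta Y.
\]
The square root has infinite slope at zero, so $q=q(y)$ has positive coordinates. Stationarity gives a number $\zeta$ with $y_i=\zeta-q_i^{-1/2}$ for all $i$, and then $\Psi(y)=\zeta+\sum_i\sqrt{q_i}$. Maximizing over each coordinate separately, we get
\[
 \Psi(y-\eta\widetilde g)
 \le\zeta+\sum_i\max_{v\ge0}\Bigl(2\sqrt v-\frac{(1+u_i)v}{\sqrt{q_i}}\Bigr)
 =\zeta+\sum_i\frac{\sqrt{q_i}}{1+u_i}.
\]
Now use $1/(1+u_i)\le1-u_i+\frac43u_i^2$ and $\ip q{g-\widetilde g}\le Y$. The result is
\[
 \Psi(y-\eta\widetilde g)\le\Psi(y)-\eta\ip qg+3\eta Y.
\]
Sum this over the blocks. The initial potential is $2\sqrt K=2\eta/\beta$, and the final one is at least $-\eta\sum_b\widetilde g_{b,j}$.
\end{proof}

\begin{lemma}[Exponential moments]\label{lem:exponential}
Let $X=L-\ip pD+\ip q{\mu-g}+3Y$. For every arm $j$,
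\[
 \E_b\exp\bigl(\beta(X-162\gamma)\bigr)\le1,\qquad
 \E_b\exp\bigl(\beta(\widetilde g_j-\mu_j)\bigr)\le1.
\]
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:loss} and~\ref{lem:moments} give $|X|\le16$, $\E_bX=-32\gamma\Gamma+3\E_bY$ and
\[
 \E_bX^2\le3\bigl(2V+8/\theta^2+32V+18\E_bY\bigr).
\]
Since $\beta\le\gamma h^2/64\le1/64$ and $h^2\le\theta$, it follows that $\beta\E_bX^2\le2\gamma h^2V+\gamma+\E_bY$. Therefore
\[
 \E_bX+\beta\E_bX^2\le-32\gamma\Gamma+4\gamma h^2V+2\gamma\le162\gamma.
\]
The last step is~\eqref{eq:V}, and it is here that the covariance terms cancel. The first claim now follows from $e^u\le1+u+u^2$ for $|u|\le1$.

For the second claim, recall that $|\beta g_j|\le1/4$ and that $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Thus $\E_be^{\beta\widetilde g_j}\le1+\beta\mu_j\le e^{\beta\mu_j}$.
\end{proof}

\subsection{Proof of the regret bound}\label{sec:tuning}

\begin{proof}[Upper bound in Theorem~\ref{thm:budget}]
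\emph{Summing over blocks.} Let $j$ minimize $\sum_bD_{b,j}$. This arm is not random, since the table is fixed in advance. In each block,
\[
 \ip pD-D_j\le\gamma+\ip qD-D_j=\gamma+\ip q\mu-\mu_j.
\]
With Lemma~\ref{lem:potential}, this gives
\[
 \sum_b(L_b-D_{b,j})\le163\gamma Q+\frac2\beta
 +\sum_b(X_b-162\gamma)+\sum_b(\widetilde g_{b,j}-\mu_{b,j}).
\]
By Lemma~\ref{lem:exponential} and the tower rule, each of the last two sums $\Sigma$ satisfies $\E e^{\beta\Sigma}\le1$. So it has nonpositive mean, and it exceeds $\log(2/\delta)/\beta$ with probability at most $\delta/2$. Hence, both in expectation and with probability at least $1-\delta$,
\begin{equation}\label{eq:block-regret}
 \sum_b(L_b-D_{b,j})\le163\gamma Q+\frac{64K\log(2e/\delta)}{\gamma h^2}
 \le163\gamma Q+\frac{192k}{\gamma h^2}.
\end{equation}

\emph{Tuning.} If $S<\max\{8,k\}$, then $F_{T,k}(S)\gtrsim T$, and the learner plays one arm throughout. Otherwise set
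\[
 z=\min\{T/S,S/k\}\ge1,\qquad Q=\lfloor S/8\rfloor,\qquad
 m=\lfloor z^{1/4}\rfloor,\qquad \gamma=\frac{\sqrt{k/S}}{512h}.
\]
Then $B\le8\sqrt z$. This gives $64\gamma B\le\sqrt{zk/S}\le1$, as~\eqref{eq:parameters} requires, and $QB\le S\sqrt z\le T$. Use cells of $n=\lceil T/(QB)\rceil$ rounds, and extend the table by zeros after round $T$. The learner makes at most $4Q\le S$ switches.

The regret is $nB\le2T/Q$ times the left side of~\eqref{eq:block-regret}. Since $Q\ge S/16$, it is $O(T\sqrt{k/S}/h)$. To finish, note that $h\ge\max\{1,\frac14\log z\}\gtrsim\log(2+z)$.
\end{proof}

\section{Shortening the multiscale walk}\label{sec:lower}
A walk with $d$ scales hides a gap of order $\sqrt{k/s}/d$ from a learner with $s$ switches, so we want few scales. Restarting the walk about $s$ times removes the coarse ones. To remove the fine ones, we hold all losses constant on cells. A switch inside a cell would then reveal the gap, so we also round each arm's loss independently to $\{0,1\}$. The learner can profit from this noise, but by less than one cell length per switch.

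For real $s\ge k$, put
\begin{equation}\label{eq:phi}
 z=\min\{T/s,s/k\},\qquad \phi(s)=\frac{T\sqrt{k/s}}{\log_3(2+z)}.
\end{equation}

\subsection{The loss experiments}

\paragraph{Constants.}
Let $\kl$ denote relative entropy between Bernoulli laws. The ratio $\kl(1/3,9\delta/8)/\log(1/\delta)$ is continuous and positive on $(0,1/4]$, and it tends to $1/3$ as $\delta\to0$. Let $c_0>0$ be its infimum. Fix $c_1\in(0,1/8]$ with $2^{15}c_1^2<c_0$. Then fix $C_1\ge1$ so that $c_1^2v\ge2^{10}\log_2^2(6v)$ for all $v\ge C_1$.

Given $s\ge k$, write $y=s/k$ and set
\begin{gather*}
 n=\max\Bigl\{1,\Bigl\lfloor\frac T{C_1sy}\Bigr\rfloor\Bigr\},\qquad
 N=\lfloor T/n\rfloor,\qquad J=\lceil N/s\rceil,\qquad d=\log_2(2+4C_1z),\\
 \varepsilon=\frac{c_1}{d\sqrt y},\qquad \sigma^2=\frac1{2^{13}d},\qquad
 \Delta=\frac{\varepsilon nN}4.
\end{gather*}
We have $N\le\min\{T,2C_1sy\}$, so $J\le1+2C_1z$ and $1+\log_2J\le d$. Also $T/2\le nN\le T$ and $\log_3(2+z)\le d=O(\log(2+z))$. Therefore
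\begin{equation}\label{eq:Delta}
 \Delta\gtrsim\phi(s),\qquad 2\Delta\le\phi(s).
\end{equation}
Since $d\le\log_2(6C_1y)$, the choice of $C_1$ gives $\varepsilon^2C_1y^2\ge2^{10}$. If $n\ge2$, then $N\ge C_1sy/2$, and so
\begin{equation}\label{eq:cells}
 \varepsilon^2N\ge2^9k\ge2^{10}\log(1/\delta),\qquad \varepsilon N\ge16s\qquad(n\ge2).
\end{equation}
In particular, $n-1\le\Delta/s$ whether or not $n\ge2$.

\paragraph{The walk.}
Split the first $nN$ rounds into cells $u=1,\ldots,N$ of length $n$. Later rounds have zero loss. Group the cells into consecutive segments of $J$ cells, the last possibly shorter. There are at most $\lceil s\rceil\le2s$ segments.

Each segment carries the walk of~\cite{ddkp}. If cell $u$ has position $r\ge1$ in its segment, its parent $u^-$ is the cell whose position is $r$ with its lowest binary one erased. When that position is zero, set $u^-=0$. Let $W_0=0$ and $W_u=W_{u^-}+\xi_u$, with independent $\xi_u\sim\mathcal N(0,\sigma^2)$.

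Positions have at most $d$ binary digits. Hence $\Var(W_u)\le d\sigma^2=2^{-13}$, and each segment has at most $d$ cells with parent $0$. For $u^-\ne0$, the intervals $(u^-,u]$ have at most $d$ distinct lengths, and those of equal length are disjoint. So each cell lies in at most $d$ of them.

\paragraph{The losses.}
Let $\clip$ be the projection onto $[1/4,3/4]$. For $j\in\{0,\ldots,K\}$, the experiment $\Qq_j$ gives arm $a\in[K]$ the mean
\[
 \bar x_{u,a}=\clip\bigl(1/2+W_u-\varepsilon\ind_{\{a=j\}}\bigr).
\]
If $n=1$, set $x_{u,a}=\bar x_{u,a}$. If $n\ge2$, let the $x_{u,a}$ be Bernoulli variables with these means, independent given the walk. Arm $a$ has loss $x_{u,a}$ in every round of cell $u$.

Fix a learner and include its random seed in $\Qq_j$. Let $a_u$ be the first arm it plays in cell $u$, and put
\[
 P_i=\sum_u(\bar x_{u,a_u}-\bar x_{u,i}).
\]
Then $P_i=0$ under $\Qq_0$, and every summand of $P_i$ is nonnegative under $\Qq_i$.

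\begin{lemma}[Information]\label{lem:information}
If $\Qq_0(M_T>s)\le9/32$, then $\Qq_i(nP_i\ge\Delta)>9\delta/8$ for some $i\in[K]$.
\end{lemma}

\begin{proof}
\emph{Transcript.} Freeze the learner on its current arm as soon as it requests a switch that would take its count above $s$. Under $\Qq_j$, record the following transcript of the frozen learner. It begins with the seed. For each cell $u$, it lists
\[
 O_u=1/2+W_u-\varepsilon\ind_{\{a_u=j\}},
\]
followed by the losses of the arms played in that cell, in order of first play. Let $\KL_i$ be the relative entropy of its law under $\Qq_0$ with respect to its law under $\Qq_i$.

\emph{Divergence.} We use the chain rule. Put $I_u^i=\ind_{\{a_u=i\}}$, $I_0^i=0$ and $O_0=1/2$. The transcript before cell $u$ determines $a_u$ and is independent of $\xi_u$. Given that transcript, $O_u$ is Gaussian with variance $\sigma^2$. Its mean is $O_{u^-}$ under $\Qq_0$ and $O_{u^-}-\varepsilon(I_u^i-I_{u^-}^i)$ under $\Qq_i$. This entry thus contributes $\varepsilon^2(I_u^i-I_{u^-}^i)^2/(2\sigma^2)$.

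The sum of $(I_u^i-I_{u^-}^i)^2$ over $i$ is $1$ when $u^-=0$, which occurs for at most $2sd$ cells. Otherwise the sum is $2\cdot\ind_{\{a_u\ne a_{u^-}\}}$. The sequence $(a_u)$ changes at most $s$ times, and each change lies in at most $d$ intervals $(u^-,u]$. The sum over all $i$ and $u$ is therefore at most $4sd$.

Given $O_u$, the loss of the first arm has the same law in all experiments. Any further arm $a$ in the cell requires $n\ge2$ and a switch. Its loss is Bernoulli, with conditional mean $\clip(O_u)$ under $\Qq_0$ and $\clip(O_u+\varepsilon I_u^i-\varepsilon\ind_{\{a=i\}})$ under $\Qq_i$. These means agree unless $i\in\{a,a_u\}$. In those two cases, the bound $\kl(v,v')\le(v-v')^2/(v'(1-v'))$ gives a contribution of at most $6\varepsilon^2$. Altogether,
\begin{equation}\label{eq:KL}
 \frac1K\sum_i\KL_i\le\frac1K\Bigl(\frac{2sd\,\varepsilon^2}{\sigma^2}+12\varepsilon^2s\Bigr)
 \le\frac{2^{15}\varepsilon^2d^2s}K=2^{15}c_1^2\log\frac1\delta<c_0\log\frac1\delta.
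\end{equation}

\emph{Events.} Call a cell central if $|O_u-1/2|\le1/8$. Let $E_i$ be the event that the learner is never frozen and that at least $N/4$ central cells have $a_u\ne i$. The transcript determines this event, and on it the frozen and original learners agree. Under $\Qq_i$, each such cell has $|W_u|\le1/8$. As $\varepsilon\le1/8$, no mean is clipped there, and the cell adds $\varepsilon$ to $P_i$. So $E_i$ implies $nP_i\ge\Delta$ under $\Qq_i$.

Under $\Qq_0$, Chebyshev's inequality shows that a cell fails to be central with probability at most $2^{-7}$. By Markov's inequality, more than $N/4$ cells fail with probability at most $1/32$. Thus, with probability at least $11/16$, the learner is never frozen and at least $3N/4$ cells are central. At most one arm opens more than $N/2$ cells, so at least $K-1$ of the events $E_i$ then occur. It follows that
\[
 \pi_0:=\frac1K\sum_i\Qq_0(E_i)\ge\frac{11}{32}>\frac13.
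\]

\emph{Change of measure.} Put $\pi_1=K^{-1}\sum_i\Qq_i(E_i)$. Data processing, joint convexity of $\kl$ and~\eqref{eq:KL} give $\kl(\pi_0,\pi_1)<c_0\log(1/\delta)$. Suppose that $\pi_1\le9\delta/8$. Since $9\delta/8<1/3$, monotonicity would give $\kl(\pi_0,\pi_1)\ge\kl(1/3,9\delta/8)\ge c_0\log(1/\delta)$, a contradiction. Hence $\Qq_i(E_i)>9\delta/8$ for some $i$.
\end{proof}

\subsection{From information to regret}
Realized regret can be negative in these experiments, so we must account for what the learner gains from the rounding noise.

\begin{lemma}[Priced regret]\label{lem:priced}
Let $s\ge k$. For every learner there is a loss table on which
\[
 \Pp\bigl(\Reg_T+2\Delta M_T/s\ge\Delta/2\bigr)>\delta.
\]
If $\delta=1/4$, there is also a table on which $\E[\Reg_T+2\Delta M_T/s]\ge\Delta/4$.
\end{lemma}

\begin{proof}
Put $Z_i=\sum_u(x_{u,a_u}-x_{u,i})-P_i$. A cell with no internal switch costs the learner $nx_{u,a_u}$. Any other cell costs at least $nx_{u,a_u}-(n-1)$. Since $n-1\le\Delta/s$, every run and every arm $i$ satisfy
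\begin{equation}\label{eq:pathwise}
 \Reg_T+2\Delta M_T/s\ge\bigl(nP_i+\Delta M_T/s\bigr)+nZ_i.
\end{equation}
If $\Qq_0(M_T>s)>9/32$, work under $\Qq_0$ with $i=1$. Otherwise work under the experiment $\Qq_i$ given by Lemma~\ref{lem:information}. In either case the term in parentheses is nonnegative, and it is at least $\Delta$ with probability greater than $9\delta/8$.

If $n=1$, then $Z_i=0$. If $n\ge2$, condition on the seed and the walk. Since $a_u$ is chosen before any loss of cell $u$ is seen, $Z_i$ is a sum of $N$ martingale differences, each with conditional range of length at most two. So $\E Z_i=0$. The Azuma--Hoeffding inequality and~\eqref{eq:cells} give
\[
 \Pp(nZ_i<-\Delta/2)=\Pp(Z_i<-\varepsilon N/8)\le e^{-\varepsilon^2N/128}\le\delta^8\le\delta/8.
\]
By~\eqref{eq:pathwise}, both claims hold for a random table. That table is independent of the seed, so each claim holds for some fixed table.
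\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:budget}]
Take $s=\max\{k,16S\}$. A learner with $M_T\le S$ has $2\Delta M_T/s\le\Delta/8$. By Lemma~\ref{lem:priced} and~\eqref{eq:Delta}, both minimax values are at least $\Delta/8\gtrsim\phi(s)$. If $s=k$, then $\phi(s)\ge T$. If $s=16S$, then $z\le16\min\{T/S,S/k\}$. In both cases $\phi(s)\gtrsim F_{T,k}(S)$.
\end{proof}

\section{Costs and memory}\label{sec:costs}

\subsection{From budgets to switching costs}

\begin{lemma}[Balancing]\label{lem:balance}
Suppose that $k\le T$ and $\sqrt{k/T}\le\lambda\le T/k$. Then some $s\in[k,T]$ satisfies $\phi(s)=\lambda s\asymp G_{T,k}(\lambda)$.
\end{lemma}

\begin{proof}
The continuous function $\phi(s)/s$ equals $T/k$ at $s=k$ and $\sqrt{k/T}$ at $s=T$. Choose $s$ where it equals $\lambda$. Here $z\ge1$, so $\Lambda=\log_3(2+z)$ lies in $[1,\sqrt z]$. This gives $\sqrt{kT}\le\phi(s)\le T$. Rearranging $\phi(s)=\lambda s$ yields
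\[
 \phi(s)=\frac{(\lambda k)^{1/3}T^{2/3}}{\Lambda^{2/3}},\qquad
 \frac{\lambda^2T}k=\frac{(T/s)^3}{\Lambda^2},\qquad
 \frac T{\lambda k}=(s/k)^{3/2}\Lambda.
\]
The smaller of the last two quantities lies in $[z,z^3]$. Hence the logarithm in $G_{T,k}(\lambda)$ has order $\Lambda$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The argument is the same for expectations and quantiles. In the range of Lemma~\ref{lem:balance}, Theorem~\ref{thm:budget} with $S=s$ gives total cost $O(\phi(s)+\lambda s)$. By~\eqref{eq:Delta}, we have $2\Delta/s\le\lambda$. So Lemma~\ref{lem:priced} gives the matching lower bound $\Delta/4\gtrsim\phi(s)$.

Three cases remain. If $k\le T$ and $\lambda<\sqrt{k/T}$, then $G_{T,k}(\lambda)\asymp\sqrt{kT}\asymp F_{T,k}(T)$ and $0\le\lambda M_T\le\sqrt{kT}$. Theorem~\ref{thm:budget} with $S=T$ gives both bounds. In the other two cases $G_{T,k}(\lambda)\asymp T$, and a fixed arm costs at most $T$. For $k\le T$ and $\lambda>T/k$, the lower bound follows from $\lambda=T/k$ by monotonicity. For $k>T$, it follows from $F_{T,k}(T)\asymp T$.
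\end{proof}

\subsection{Adversaries with bounded memory}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\psi(v)=\min\{1,v^{-1/3}\log^{-2/3}(2+v)\}$. For $\lambda\ge1/2$,
\begin{equation}\label{eq:scaling}
 G_{T,k}(\lambda)\asymp T\,\psi\bigl(T/(\lambda k)\bigr).
\end{equation}
Indeed, $\min\{\lambda^2,1/\lambda\}\asymp1/\lambda$. With $v=T/(\lambda k)$, we also have $\sqrt{kT}\le T\sqrt{2/v}$ and $\psi(v)\gtrsim\min\{1,v^{-1/2}\}$. We may assume $w\le T$, because the rate at $w=T$ is already linear and more memory only helps the adversary.

\emph{Upper bound for $w=1$.} Use the learner chosen for $\lambda=1$. If it plays a fixed arm, the target is of order $T$ and there is nothing to prove. Otherwise it is Algorithm~\ref{alg} with a budget $S\asymp G_{T,k}(1)$. Before each block, insert one extra round in which the learner plays the arm drawn for cell $0$. Set $f_t=0$ for $t>T$, and let $x$ be the table of cell averages of $f_t(i,i)$.

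The observed average on a cell agrees with $x$ unless the cell begins with a switch. The algorithm never reads such a cell. In a probe block, only cells $U$ and $U+m+1$ can begin with a switch, and neither appears in~\eqref{eq:comparison}, since $B\ge2m+2$. In a detour block, only cell $U$ is read, and no switch occurs until it ends. The actions therefore have the same law as against the fixed table $x$.

The extra rounds and the switches inside blocks add at most $4Q\le S$ to the regret on $x$. The bound of Section~\ref{sec:tuning} then gives policy regret $O(G_{T,k}(1))$.

\emph{Upper bound for general $w$.} Hold each arm for groups of $w$ rounds, padding the last group with zeros. The group averages form a game with memory one and horizon $\lceil T/w\rceil$. The policy regret is $O(wG_{\lceil T/w\rceil,k}(1))$, which is $O(G_{T,k}(w))$ by~\eqref{eq:scaling}.

\emph{Lower bound.} Let $N=\lfloor T/w\rfloor$ and take any $x\in[0,1]^{N\times K}$. Split the first $Nw$ rounds into groups of length $w$, and give later rounds zero loss. Call round $t$ settled if $A_{t-w}=\cdots=A_t$. In group $u$, let the loss be $x_{u,A_t}/2$ in a settled round and $1$ otherwise.

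Let $a_u$ be the first arm played in group $u$. Every settled round of that group uses $a_u$, so the group can be simulated from $x_{u,a_u}$ alone. Thus $(a_u)$ is the action sequence of an $N$-round bandit learner on $x$. If $a_u\ne a_{u+1}$, then a switch occurs between the first rounds of the two groups, and it makes $w$ rounds of those groups unsettled. Each round is counted in this way at most twice. An unsettled round in group $u$ costs at least $1/2$ more than $x_{u,a_u}/2$. The policy regret is therefore at least
\[
 \frac w2\Bigl(\Reg_N+\frac12M_N\Bigr)
\]
on every run. Theorem~\ref{thm:cost} and~\eqref{eq:scaling} give a lower bound of order $wG_{N,k}(1/2)\asymp G_{T,k}(w)$.
\end{proof}

\section*{AI disclosure}
An AI model developed the proofs and wrote this paper. It has not been refereed or formally verified.

\end{document}
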